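# What Exact State Values Are Worth in Online RL: Minimax Regret with V-Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reboul and Halconruy guide an online learner with upper and lower envelopes of the optimal value function. We determine how much any learner can gain from envelopes on state values. We allow arbitrarily many states and measure an MDP by its *spread* $k$, the largest number of states in one layer that a single deterministic policy can reach. If $V^\star$ is known exactly and varies by at most one within each layer, every state becomes a bandit with immediate feedback. This suggests regret $H\sqrt{kAT}$ for horizon $H$, $A$ actions and $T$ episodes. We prove that for large $T$ the minimax regret is instead
$$H^2A^{1-2^{1-H}}\sqrt{kT}$$
up to logarithmic factors. Before reaching this rate, it passes through the powers $T,\ T^{2/3},\ T^{4/7},\ T^{8/15},\dots$ Our upper and lower bounds match for every number of episodes and every envelope width. With exact values, a nested elimination scheme is optimal, whereas optimistic $V$-shaping can suffer regret of order $\sqrt{A^{H-1}T}$.

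## 1 Introduction

### 1.1 Motivation

Knowledge of the optimal value function should let an agent ignore most of a large state space. Gupta et al. (2022) proved a guarantee of this kind for a fixed shaping function. Reboul and Halconruy (2025), hereafter RH, extended it to envelopes $W\le V^\star\le U$ learned offline. Their bounds improve as the envelope narrows.

For action values the limit of zero width is trivial, since a learner who knows $Q^\star$ has no regret. For state values, the learner must still discover which actions realize them. In this limit, the leading term of the $V$-shaping bound (RH, Theorem 3) is
$$R^{\max}\sqrt{TH\,|\mathcal S\setminus\mathrm{PPS}_\Delta|\,A}.\tag{1}$$
Here $R^{\max}$ is the range of $V^\star$ within a layer, and $\mathcal S\setminus \mathrm{PPS}_\Delta$ consists of the states reachable using only actions with gap below $\Delta$. This is the cost of one bandit per relevant state. The full bound also has terms that diverge as $\Delta\to0$, and one may suspect that they are artifacts of the analysis.

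> *Does knowing $V^\star$ reduce reinforcement learning to one bandit problem per relevant state?*

It does not, and two decision steps show why. Suppose each of $A$ root actions leads to its own state with $A$ further actions. Detecting a gap $\gamma$ at the root takes about $\gamma^{-2}$ trials of each action. During these trials the learner must also act at the second step, at a cost of about $\sqrt A/\gamma$ per root action. Almost everything it learns there is later discarded. Balancing $A^{3/2}/\gamma$ against $\gamma T$ suggests regret $A^{3/4}\sqrt T$. We show that this cost is unavoidable and find how it compounds with depth.

### 1.2 Contributions

1. **A lower bound for exact envelopes** (Theorem 2). For large $T$ it exceeds (1) by a factor of order $HA^{1/2-2^{1-H}}$, up to logarithms. No algorithm can therefore remove the gap-dependent terms from the $V$-shaping bound.
2. **A matching algorithm** (Theorem 1). Its regret involves neither gaps nor the number of states.
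3. **The minimax regret for every envelope width** (Theorem 3), with no burn-in condition on $T$.
4. **An exponential separation from $V$-shaping** (Proposition 1).

To our knowledge, the previous gap-free guarantees for this class either grew like $T^{2/3}$ or were exponential in $H$, and the lower bounds for known $V^\star$ were those of ordinary bandits.

### 1.3 Organization of the paper

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the bounds and outlines their proofs. Section 5 treats $V$-shaping, and Section 6 concludes. Complete proofs are in the Appendix.

### 1.4 Related work

**Reward shaping.** The quantity $r+V^\star(s')-V^\star(s)$ is the potential-shaped reward of Ng et al. (1999). Its mean is minus the gap of the action played. The closest results to ours are the upper bounds of Gupta et al. (2022) and RH. We use the model of RH and their width and range parameters.

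**Prior knowledge.** Golowich and Moitra (2022) study predictions of $Q^\star$. Li and Zhang (2026) show that an approximate $Q^\star$ need not help at accuracies finer than its error. Sun et al. (2017) obtain exponential savings on trees from an action-value oracle. In our main lower bound the information is exact, but concerns state values only. For a single decision, this is the bandit problem with known optimal mean (Bubeck et al., 2013).

**Layerwise learning.** Our algorithm combines forward training (Ross and Bagnell, 2010) with successive elimination (Even-Dar et al., 2006). The new element is that it calls itself during exploration, with shrinking budgets. The resulting exponents $1/(2-2^{1-i})$ also occur in batched bandits (Perchet et al., 2016), although we place no limit on adaptivity.

**Lower bounds.** Hiding a slightly better action is a standard device (Auer et al., 2002; Domingues et al., 2021). Our tree game has the path feedback of nested bandits (Martin et al., 2022). The usual tree instances hide one good leaf, and $V^\star$ reveals the way to it. Ours hide a good action at every node, with gaps at several scales.

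## 2 Statistical setting

**Markov decision process.** The MDP has finite layers $\mathcal S_1,\dots,\mathcal S_H$ and $A$ actions, where $A,H\ge2$. Rewards $r_h(s,a)\in[0,1]$ are known and deterministic. Transitions $P_h(\cdot\mid s,a)$ are unknown, and initial states are drawn independently from $\rho$. The expected regret over $T$ episodes is
$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\big(V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t)\big).$$
Learners may randomize and may adapt within an episode.

**Envelopes.** The learner receives functions $W_h\le V_h^\star\le U_h$. Following RH, put $M_h=(U_h+W_h)/2$ and
$$D^{\max}=\max_{h,s}\big(U_h(s)-W_h(s)\big),\qquad R^{\max}=\max_h\Big(\max_sU_h(s)-\min_sW_h(s)\Big).$$
If the envelope is learned offline, our upper bounds hold conditionally on any offline dataset for which it is valid.

**Definition 1 (Spread).** An MDP has spread at most $k$ if, under every deterministic Markov policy, at most $k$ states of each layer have positive probability.

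Spread measures branching caused by chance and ignores branching caused by choice. A deterministic MDP with a fixed initial state has spread one, however large it is. In general, layer $h$ has at most $kA^{h-1}$ reachable states, because each is reached by some fixed sequence of $h-1$ actions.

Let $\mathfrak R_T(k,R,D)$ be the minimax expected regret over all MDPs of spread at most $k$ and all valid envelopes with $R^{\max}\le R$ and $D^{\max}\le D$. The learner knows these parameters and $T$. The letters $c,C$ denote positive absolute constants. A tilde hides polylogarithmic factors in $A,H,T$.

## 3 Method: Nested Elimination

### 3.1 The rate function

Set
$$B=HA,\qquad x_i=B^{\,2i-2+2^{1-i}}\quad(i\ge0).$$
Thus $x_0=1$, $x_1=B$ and $x_2=B^{5/2}$. For $j\ge0$, define $\Psi_j$ by its graph in log–log coordinates. The graph joins the points $(x_i,B^i)$, $0\le i\le j$, by straight segments. It has slope $1$ before $x_0$ and slope $1/2$ after $x_j$.

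For $j\ge1$ this gives
$$\Psi_j(x)=\min\Big\{\min_{1\le i\le j}B^{1-\frac{i}{2^i-1}}\,x^{\frac{2^{i-1}}{2^i-1}},\ \ B^{1-2^{-j}}\sqrt x\Big\}.\tag{2}$$
The inner minimum begins with $x,\ B^{1/3}x^{2/3},\ B^{4/7}x^{4/7}$.

### 3.2 The algorithm

Let $\Lambda=\lceil\log(2AT)\rceil$ and $\kappa=k\Lambda$. The procedure below plays exactly $n$ episodes, with deterministic rules in layers $1,\dots,h-1$ fixed by its caller. Each call uses only data from its own episodes. The learner calls $\mathrm{Run}(1,T)$.

**Algorithm 1: $\mathrm{Run}(h,n)$**

1. If $h=H$, play $n$ episodes using reward-maximizing actions in layer $H$, and return.
2. Set $j=H-h$, $x=n/\kappa$, $y=(x/\Psi_j(x))^2$ and $I=\max\{0,\lfloor\log_2(\sqrt y/2)\rfloor\}$.
3. Declare $a$ *active* at $s\in\mathcal S_h$ if $r_h(s,a)\ge\max_{a'}r_h(s,a')-R$.
4. For each phase $i=0,\dots,I-1$:
   - For each action $a$, fix the layer-$h$ rule that plays $a$ where it is active and the first active action elsewhere. Call $\mathrm{Run}(h+1,4^i\kappa)$. These episodes form batch $a$.
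   - For $a$ active at $s$, let $\widehat\mu(s,a)$ be the average of $r_h(s,a)+M_{h+1}(s_{h+1})$ over the visits to $s$ in batch $a$. Let $\nu(s)$ be the smallest of these visit counts.
   - If $\nu(s)\ge1$, deactivate the actions whose estimate is more than $2R\sqrt{\Lambda/\nu(s)}$ below the largest estimate at $s$.
5. Fix the rule that plays the first active action. Call $\mathrm{Run}(h+1,\cdot)$ on the remaining episodes.

## 4 Theoretical bounds

### 4.1 Minimax regret

**Theorem 1 (Upper bound).** *If the spread is at most $k$, $R^{\max}\le R$ and $D^{\max}\le D$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le160\sqrt\Lambda\;RHk\,\Psi_{H-1}(T/k)+HDT.$$

**Theorem 2 (Lower bound for exact envelopes).** *Let $k\ge3$, $0<R\le1$ and $J_0=\lceil\log_2\log_2(HA)\rceil$. For every $T\ge1$,*
$$\mathfrak R_T(k,R,0)\ge\frac{c}{J_0^3\sqrt{\log(eH)}}\;RHk\,\Psi_{H-1}(T/k).$$

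In particular, for $T\ge k(HA)^{2H-3}$,
$$\mathfrak R_T(k,R,0)=\widetilde\Theta\Big(RH^2A^{1-2^{1-H}}\sqrt{kT}\Big).$$
The exponent of $A$ is $1/2,\ 3/4,\ 7/8,\dots$ for $H=2,3,4,\dots$

**Remark 1 (Comparison with the effective state space).** In the instances of Theorem 2, take $\Delta$ to be the smallest positive gap. One optimal policy then reaches all of $\mathcal S\setminus\mathrm{PPS}_\Delta$, so this set has at most $kH$ states and (1) is at most $RH\sqrt{kAT}$. There is no conflict with the full bound of RH, because $\Delta$ shrinks with $T$ and their gap-dependent terms dominate.

**Theorem 3 (All envelope widths).** *For $k\ge3$, $0\le D\le R\le1$ and every $T\ge1$,*
$$\mathfrak R_T(k,R,D)=\widetilde\Theta\Big(RHk\,\Psi_{H-1}(T/k)+\min\big\{HDT,\ R\sqrt{kA^{H-1}T}\big\}\Big).$$

Narrowing the envelope can remove the second term, but cannot affect the first.

### 4.2 Proof sketch

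**Upper bound.** Each layer is explored only until the cost of the recursive calls equals the cost of committing to a slightly wrong action. The function $\Psi_j$ solves this balance exactly.

**One block.** For the lower bound, we hide one good action at every node of a tree, so that $V^\star$ depends only on depth. Consider $\ell$ consecutive levels with gap $\gamma$. Lemma 3 shows that a learner who finds a mostly good path must spread its effort over the equivalent of about $\ell A$ leaves, each visited about $\gamma^{-2}$ times. Testing several levels along one path does not avoid this.

**Stacking blocks.** Below each leaf we attach an independent game that is hardest for about $\gamma^{-2}$ visits. Each added block then multiplies the cost by about $\ell A$. The learner may abandon unlucky subtrees, so the induction is carried out for arbitrary stopping rules.

## 5 $V$-shaping

An optimistic learner divides its visits among equally promising actions, and so pays to learn below all of them.

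**Proposition 1.** *Fix $A,H\ge2$ and $\delta\le1/4$. For all sufficiently large $T$, there is an MDP with spread $2$ and $R^{\max}=1$ on which $V$-shaping (RH, Algorithm 3, with confidence parameter $\delta$), given $W=U=V^\star$, has expected regret at least $c\sqrt{A^{H-1}T}$.*

On the same MDP, Algorithm 1 has regret $O(H^2A\sqrt{T\log(AT)})$.

## 6 Discussion and conclusion

On MDPs of bounded spread, exact state values reduce the coefficient of $\sqrt T$ from exponential to polynomial in the horizon. They do not reduce it to the bandit rate, because testing an action requires acting well in the states that follow it.

Our bounds match only up to logarithms. The lower bounds assume $k\ge3$ and $R\le1$, and they use state spaces that can be exponential in $H$. The sharp rates for larger ranges, or under an additional bound on the number of states, remain open.

# Appendix

## A Preliminaries: The rate function

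**Lemma 1.**

1. *$\Psi_j(x)/\sqrt x$ is nondecreasing, $\Psi_j(x)/x$ is nonincreasing, and $\min\{x,\sqrt x\}\le\Psi_j(x)\le x$.*
2. *For $j\le j'$, we have $\Psi_j\le\Psi_{j'}\le B^{2^{-j}}\Psi_j$.*
3. *Let $j\ge1$ and $y=(x/\Psi_j(x))^2$. If $x\le B$, then $y=1$. If $x\ge B$, then*
$$\Psi_j(x)=x/\sqrt y=B\,\Psi_{j-1}(y).\tag{3}$$

*Proof.* The $i$-th segment has slope $1/(2-2^{1-i})\in[1/2,1]$, which gives part 1. These slopes decrease, which gives (2).

For part 2, the two functions agree up to $x_j$. Beyond it, $\Psi_j(x)=B^{1-2^{-j}}\sqrt x\le\Psi_{j'}(x)\le B\sqrt x$.

For part 3, note that $\Psi_j(x)=x$ when $x\le B$. The map $(y,z)\mapsto(Bz\sqrt y,Bz)$ is affine in log–log coordinates. It sends $(x_i,B^i)$ to $(x_{i+1},B^{i+1})$ and preserves slope $1/2$. It therefore maps the graph of $\Psi_{j-1}$ over $[1,\infty)$ onto the graph of $\Psi_j$ over $[B,\infty)$. This is (3). ∎

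## B Nested Elimination: Proof of Theorem 1

For $s\in\mathcal S_h$ with $h<H$, define
$$\mu(s,a)=r_h(s,a)+\langle P_h(\cdot\mid s,a),M_{h+1}\rangle,\qquad g(s,a)=\max_{a'}\mu(s,a')-\mu(s,a).$$
Since $|\mu-Q^\star|\le D/2$, the true gap is at most $g+D$. Layer $H$ contributes no regret. It remains to bound the expected sum of $g$.

The phases fit within the budget. If $I\ge1$, then $y>1$, so (3) gives $x=B\Psi_{j-1}(y)\sqrt y\ge By$. The phases use at most $A\kappa4^I/3\le A\kappa y/12<n$ episodes.

**Lemma 2 (Accuracy of one layer).** *In a call $\mathrm{Run}(h,n)$ with $h<H$, let $\omega$ be the law of $s_h$. Let $G_i(s)$ be the largest value of $g(s,a)$ among the actions active after $i$ phases. Then*
$$\mathbb E\sum_s\omega(s)G_i(s)\le20R\,2^{-i}\qquad(0\le i\le I).$$

*Proof.* The values of $M_{h+1}$ lie in an interval of length $R$. Hence every maximizer of $\mu(s,\cdot)$ is initially active, and $G_i\le G_0\le2R$. This covers $i=0$.

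Fix $s$ with $\omega(s)>0$ and a phase $i<I$. Within a batch, the pairs $(s_h,s_{h+1})$ are i.i.d. given the past. By Hoeffding's inequality, an estimate based on $\nu$ visits errs by more than $R\sqrt{\Lambda/\nu}$ with probability at most $2e^{-2\Lambda}$. If no estimate at $s$ errs in this way, no maximizer is deactivated and
$$G_{i+1}(s)\le4R\sqrt{\Lambda/\nu(s)}.$$

If $4^ik\omega(s)\ge16$, Chernoff's bound gives $\nu(s)\ge4^i\kappa\omega(s)/2$ except with probability $Ae^{-2\Lambda}$. Otherwise we use $G_{i+1}\le2R$. In both cases,
$$G_{i+1}(s)\le\frac{8R\,2^{-i}}{\sqrt{k\omega(s)}}$$
except with probability $3AIe^{-2\Lambda}\le1/T\le2^{-i}$.

The law $\omega$ comes from a deterministic policy, so $\sum_s\sqrt{\omega(s)}\le\sqrt k$. Therefore $\mathbb E\sum_s\omega(s)G_{i+1}(s)\le(8+2)R2^{-i}$. ∎

Let $F_h(n)$ be the expected sum of $g$ over layers $h,\dots,H-1$ during $\mathrm{Run}(h,n)$, maximized over the caller's rules. We prove by induction on $j=H-h$ that
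$$F_h(n)\le160\,jR\kappa\,\Psi_j(x),\qquad x=n/\kappa.\tag{4}$$
The case $j=0$ is immediate. For $j\ge1$ there are three contributions.

*Exploration.* This is zero if $I=0$. Otherwise, Lemma 2 and the induction hypothesis bound it by
$$AR\kappa\sum_{i<I}\Big(20\cdot2^i+160(j-1)\Psi_{j-1}(4^i)\Big)\le160\,BR\kappa\sum_{i<I}\Psi_{j-1}(4^i).$$
By Lemma 1, $\Psi_{j-1}(4^i)\le2^i\Psi_{j-1}(y)/\sqrt y$. Using $2^I\le\sqrt y/2$ and (3), this contribution is at most $80R\kappa\Psi_j(x)$.

*Layer $h$ after commitment.* Since $2^I>\sqrt y/4$, Lemma 2 gives at most $20Rn2^{-I}\le80R\kappa\Psi_j(x)$.

*Later layers after commitment.* By induction and monotonicity, these contribute at most $160(j-1)R\kappa\Psi_j(x)$.

Adding the three proves (4). Finally, Lemma 1 gives $\kappa\Psi_{H-1}(T/\kappa)\le\sqrt\Lambda\,k\Psi_{H-1}(T/k)$. ∎

## C Lower bound: Proof of Theorem 2

### C.1 Preliminary lemmas

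A *tree game* is played on a complete $A$-ary tree with a known gap $\gamma_i\in(0,1)$ for each level $i$ of edges. At each internal node, independently, one uniformly chosen outgoing edge is *good* and the others are *bad*. These labels are hidden.

In each round the player walks from the root to a leaf. On crossing an edge of level $i$, it observes an independent sign in $\{-1,+1\}$, with mean $\gamma_i$ if the edge is good and $-\gamma_i$ otherwise. Crossing a bad edge incurs an unobserved loss $\gamma_i$. The player may stop before any round. Its number of rounds $\tau$ is assumed bounded. Expectations include the random labels.

Generate the signs of each edge in advance. If a game is part of a larger experiment, independent labels and signs elsewhere can be treated as the player's private randomness. In particular, the visits to any subtree form a valid play of the game on that subtree, and the same holds for the top levels of a tree.

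**Lemma 3 (One block).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\ell,m,n\ge1$ be integers and $u=1+\log\ell$. Consider a game of depth $\ell$ with all gaps equal to*
$$\gamma=\frac1{400\sqrt{um}}.$$
*Let $N_w$ count the visits to leaf $w$, and put $X=\sum_w\min\{N_w/m,1\}$. If $\tau\le n$, then*
$$\mathbb E\,\mathrm{Loss}\ge\gamma\Big(\frac\ell4\,\mathbb E\tau-\frac{C_1n}{A}\,\mathbb EX\Big).\tag{5}$$

*Proof.* Condition on the player's private randomness. For an edge $e$, let $N_e$ be its number of crossings and $S_e$ the sum of its observed signs.

**Step 1: revealing labels.** At the end of a round, call an unrevealed edge *triggered* if $N_e\ge m$ or $|S_e|\ge\theta:=4\sqrt{um}$. Triggered edges lie on that round's path. Reveal the labels of all unrevealed edges from the root down to the deepest triggered edge, one at a time and in that order. This enlarges the history used in the analysis and does not change the player.

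An unrevealed edge always has $|S_e|\le\theta+1$. Its log-likelihood ratio for good against bad thus has absolute value
$$|S_e|\log\frac{1+\gamma}{1-\gamma}\le3\gamma(\theta+1)<0.04.$$
The choices and revelations are determined by the history, so the posterior factorizes over nodes. At a node whose good edge is unrevealed, the posterior on the unrevealed edges is proportional to their likelihood ratios. Consequently, if $i$ edges at a node have been revealed, every unrevealed edge $e$ at that node satisfies
$$\mathbb P(e\text{ is good}\mid\text{history})\le\frac{1.2}{A-i}.\tag{6}$$

The revealed edges form a rooted subtree. Call a revealed edge *terminal* if no edge below it has been revealed when play ends. Let $q$ be the number of terminal edges.

**Step 2: $\mathbb Eq\le2\,\mathbb EX$.** Every terminal edge was triggered. By subadditivity,
$$\min\{N_e/m,1\}\le\sum_{w\text{ below }e}\min\{N_w/m,1\}.\tag{7}$$
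Terminal edges have disjoint sets of leaves below them, so at most $X$ of them have $N_e\ge m$. Each of the others is *early*, meaning that $|S_e|$ reached $\theta$ within its first $m$ crossings.

Fix $e$ and condition on all labels. Let $Z_r$ be the centered sum of the first $r$ signs of $e$. Let $\sigma$ be the minimum of $m$, the final value of $N_e$, and the first $r$ with $|Z_r|\ge3\sqrt{um}$. Since $\gamma m\le\sqrt{um}$, an early edge has $|Z_\sigma|\ge3\sqrt{um}$.

Put $\alpha=\sqrt{2u/m}$. By Hoeffding's lemma, $\cosh(\alpha Z_r)e^{-ur/m}$ is a supermartingale. It remains one when indexed by rounds and advanced only at crossings of $e$. Optional stopping gives
$$\mathbb E\big[(\cosh(\alpha Z_\sigma)-1)e^{-u\sigma/m}\big]\le\mathbb E\big[1-e^{-u\sigma/m}\big]\le\frac{u\,\mathbb E\sigma}{m}.$$
Since $3\alpha\sqrt{um}\ge4u$ and $u\ge1$,
$$\mathbb P(e\text{ is early})\le\frac{ue^u}{\cosh(4u)-1}\cdot\frac{\mathbb E\sigma}{m}\le e^{-u}\,\mathbb E\min\{N_e/m,1\}.$$
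Sum over edges, applying (7) at each level. The expected number of early edges is at most $\ell e^{-u}\mathbb EX\le\mathbb EX$, which proves the claim.

**Step 3: good edges on revealed paths.** Partition the revealed edges into downward chains as they appear. The first edge revealed out of a non-root node extends the chain entering that node. Every other revealed edge is the *head* of a new chain. Each chain ends in a terminal edge, so there are $q$ chains. Every revealed path from the root is a concatenation of initial segments of distinct chains.

By (6), a head with fewer than $A/2$ previously revealed siblings is good with conditional probability at most $2.4/A$. Any other head leaves a node that has at least $A/2$ heads. There are at most $2q/A$ such nodes, each with one good edge. Hence the number $Y_0$ of good heads satisfies
$$\mathbb EY_0\le4.4\,\mathbb Eq/A.$$

A non-head edge is the first edge revealed at its node. It is therefore good with conditional probability at most $p:=1.2/A\le0.6$. For the $b$-th chain, define
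$$Y_b=\max_{r\ge0}\Big(\#\{\text{good edges among its first }r\text{ non-head edges}\}-\tfrac34r\Big),$$
counting missing edges as bad. Given the history when the chain is created, this count is stochastically dominated by $\mathrm{Bin}(r,p)$. The conditional mean of $Y_b$ is thus at most
$$\sum_{r\ge1}\mathbb E\big[\mathrm{Bin}(r,p);\,\mathrm{Bin}(r,p)>\tfrac34r\big]
\le p\sum_{r\ge1}r\,\mathbb P\big(1+\mathrm{Bin}(r-1,0.6)>\tfrac34r\big)\le Cp.$$
The last series converges by Hoeffding's inequality.

Set $Y=Y_0+\sum_{b=1}^qY_b$. Then $\mathbb EY\le C\,\mathbb Eq/A$. At all times, a revealed path of length $r$ from the root contains at most $3r/4+Y$ good edges.

**Step 4: counting crossings.** The path of each round consists of a revealed prefix followed by unrevealed edges. By (6), an unrevealed edge is good with conditional probability at most $0.6$ when it is chosen, unless all its siblings are revealed.

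This exception can affect only the first unrevealed edge of the round. It also forces $q\ge A-1$, so its indicator is at most $2q/A$. Together with Step 3, the expected number of good crossings is at most
$$\tfrac34\ell\,\mathbb E\tau+n\,\mathbb E[Y+2q/A]\le\tfrac34\ell\,\mathbb E\tau+\frac{C_1n}{A}\,\mathbb EX.$$
There are $\ell\tau$ crossings in all, and (5) follows. ∎

Stopping after $n$ rounds can only reduce the loss, and $X\le\tau/m$. Lemma 3 therefore gives, for every stopping rule,
$$m\ge\frac{8C_1n}{A\ell}\quad\Longrightarrow\quad\mathbb E\,\mathrm{Loss}\ge\frac{\gamma\ell}{8}\,\mathbb E\min\{\tau,n\}.\tag{8}$$

**Lemma 4 (Stacking blocks).** *Let $1\le\ell\le H$, and set*
$$u=1+\log\ell,\qquad\lambda=\frac{12C_1H}{\ell},\qquad\eta=\frac1{4800\lambda\sqrt u}.$$
*For all integers $j,n\ge1$, there is a game of depth $j\ell$ in which every player satisfies*
$$\mathbb E\,\mathrm{Loss}\ge\eta\ell\,\Psi_j(n)\,\mathbb E\min\{\tau/n,1\}.$$

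*Proof.* We use induction on $j$ and may assume $\tau\le n$. Put $y=(n/\Psi_j(n))^2\ge1$ and $m=\lceil\lambda^2y\rceil$. Give the top $\ell$ levels the gap $\gamma=1/(400\sqrt{um})$. Since $\lambda^2y\le m\le2\lambda^2y$,
$$8\eta/\sqrt y\le\gamma\le12\eta/\sqrt y.\tag{9}$$
By the left inequality, it suffices to prove $\mathbb E\,\mathrm{Loss}\ge\gamma\ell\,\mathbb E\tau/8$.

Suppose first that $j=1$ or $n\le B$. Lemma 1 gives $n\le By$, so $m\ge\lambda y\ge12C_1n/(A\ell)$. Give any deeper levels the gap $\gamma$ too, and apply (8) to the top block.

Otherwise, attach below each leaf of the top block an independent copy of the game for $(j-1,m)$. By induction and Lemma 1, the expected total loss in these copies is at least
$$\eta\ell\,\Psi_{j-1}(m)\,\mathbb EX\ge\eta\ell\lambda\,\Psi_{j-1}(y)\,\mathbb EX.$$
By (9) and (3),
$$\frac{\gamma C_1n}{A}\le\frac{12C_1\eta}{A}\cdot\frac n{\sqrt y}=12C_1\eta H\,\Psi_{j-1}(y)=\eta\ell\lambda\,\Psi_{j-1}(y).$$
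The loss in the copies thus cancels the negative term of (5). The total expected loss is at least $\gamma\ell\,\mathbb E\tau/4$. ∎

### C.2 Proof of Theorem 2

Set
$$J=\min\{J_0,H-1\},\quad\ell=\max\{1,\lfloor H/(2J)\rfloor\},\quad k'=\min\{\lfloor k/2\rfloor,T\},\quad n=\lfloor T/k'\rfloor.$$
Then $\ell\ge H/(4J)$, and Lemma 1 gives $\Psi_J\ge\Psi_{H-1}/2$.

Take $k'$ independent copies of the game of Lemma 4 for $(J,n)$. Start each episode at a uniformly random root. A given copy receives $\tau\sim\mathrm{Bin}(T,1/k')$ rounds. The variable $z=k'\tau/T$ has $\mathbb Ez=1$ and $\mathbb Ez^2\le2$, so
$$\mathbb E\min\{\tau/n,1\}\ge\mathbb E\min\{z,1\}\ge\mathbb E[z-z^2/4]\ge\tfrac12.\tag{10}$$
Also, $k'\Psi_J(n)\ge k\Psi_J(T/k)/6$ by Lemma 1. The expected total loss is therefore at least
$$\tfrac12\eta\ell k'\Psi_J(n)\ge\frac{c\,Hk\,\Psi_{H-1}(T/k)}{J^2\sqrt{\log(eH)}}.\tag{11}$$

It remains to realize the games as an MDP with known rewards. Unspecified rewards are zero, and unused final layers contain a single state.

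**Case $H\ge2J$.** Use two layers per level, which is possible because $2J\ell\le H$. Choosing edge $e$ leads to the state $(e,\xi)$, where $\xi$ is the observed sign. Every action at that state earns $R\mathbf 1\{\xi=+1\}$ and leads to the lower endpoint of $e$. After the last level, play moves to the unused layers or ends.

The spread is at most $2k'\le k$. The value of a tree node depends only on its depth, so $V^\star$ is independent of the labels and has range at most $R$ in each layer. A bad edge of level $i$ has gap $R\gamma_i$. The expected regret is $R$ times the expected loss.

**Case $H<2J$.** Here $\ell=1$. Use one layer per level, which is possible because $J+1\le H$. In layers $2,\dots,J+1$, add a state $\oplus$ with reward $R$ and a state $\ominus$ with reward zero, shared by all copies. No reward is earned after leaving them, and both lead to the next $\ominus$ if there is one. Identify the leaves with $\ominus$.

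With probability $1-1/J$, choosing an edge leads to its lower endpoint. With probability $1/J$, the episode exits the tree to $\oplus$ or $\ominus$, according to the edge's sign. The spread is at most $k'+2\le k$. Again $V^\star$ is independent of the labels, and it takes values in $[0,R]$. A bad edge of level $i$ has gap $R\gamma_i/J$.

A tree player can simulate an MDP learner whose random seed is fixed. It plays the full path that the learner would follow if no exit occurred. It then draws the exit coins independently and reports the resulting trajectory to the learner. Level $i$ is reached with probability $(1-1/J)^{i-1}\ge1/e$. The learner's expected regret is thus at least $R/(eJ)$ times the player's expected loss.

In both cases the envelope $W=U=V^\star$ is the same for all labels. The bound obtained from (11) holds on average over the labels, and hence for some choice of them. ∎

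## D Proof of Theorem 3

The case $D=0$ follows from Theorems 1 and 2, so assume $D>0$.

**Upper bound.** If $HDT\le R\sqrt{kA^{H-1}T}$, use Theorem 1. Otherwise $A^{H-1}\le H^2T$, so $H=O(\log(2T))$.

We use Theorem 1 of Zhang et al. (2024). For $S$ states per layer and possibly random rewards in $[0,1]$, their algorithm has regret $\widetilde O(\sqrt{H^3SAT})$ with high probability, for every $T$. Failure probability $1/(2T)$ gives the same bound in expectation. The algorithm uses statistics only of visited states, so it needs only a bound on the number of reachable states.

Restrict play to the initially active actions of Algorithm 1, which include all optimal actions. Both $V_h^\star$ and $V_{h+1}^\star$ lie in known intervals of length $R$. Hence $\max_ar_h(s,a)$ lies in a known interval of length $2R$, and the active rewards of layer $h$ lie in one of length $3R$.

Act greedily in layer $H$, and add that reward to the reward of layer $H-1$. Shift the rewards of each layer and divide by $4R$. The resulting MDP has rewards in $[0,1]$ and at most $kA^{H-2}$ reachable states per layer. The cited result gives regret $\widetilde O(R\sqrt{kA^{H-1}T})$ in the original scale.

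**Lower bound.** Theorem 2 supplies the first term. For the second we use the standard hidden-leaf construction. Keep $k'$ and $n$ from Section C.2, and set
$$d=\min\{H-1,\lceil\log_2T\rceil+1\},\quad m=\Big\lceil\max\Big\{\frac{8C_1n}{A^d},\frac{R^2}{D^2}\Big\}\Big\rceil,\quad\gamma=\frac1{400\sqrt m}.$$

A *stage* is a deterministic tree with $d$ decisions, followed by a layer with two states of rewards $R$ and $0$. One uniformly chosen action sequence reaches the rewarding state with probability $(1+\gamma)/2$. All others reach it with probability $(1-\gamma)/2$. Put $\lfloor H/(d+1)\rfloor$ independent stages in series, and start uniformly in one of $k'$ independent copies of this series.

The spread is at most $2k'$. At tree nodes, $V^\star$ lies in an interval of length $R\gamma\le D$ that depends only on the layer. Elsewhere it is known exactly. This gives a valid envelope of range at most $R$ that does not depend on the labels.

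Each stage is a game of depth one with $A^d$ actions. By (8) and (10), the expected regret is at least
$$c\,\frac H{d+1}\,R\gamma T\ge\frac{c'HT}{\log(2T)}\min\Big\{D,\ R\sqrt{A^d/n}\Big\}$$
for an absolute constant $c'>0$. If $d<H-1$ or $k'=T$, then $A^d\ge n$ and the minimum equals $D$. Otherwise $A^d/n\ge kA^{H-1}/(3T)$. Both cases give the second term of the theorem. ∎

## E $V$-shaping: Proof of Proposition 1

Let $n=\lfloor T/(2A^{H-2})\rfloor$, $m=\lceil8C_1n/A\rceil$ and $\gamma=1/(400\sqrt m)$. Layers $1,\dots,H-1$ form a deterministic $A$-ary tree with zero rewards. Each of the $A^{H-2}$ nodes in layer $H-1$ carries an independent game of depth one with gap $\gamma$. Its sign selects a state of reward $1$ or $0$ in layer $H$. All tree nodes have value $v=(1+\gamma)/2$. Add an unreachable state of value zero to each tree layer, so that these layers have range $v$.

The Total Ordering lemma of RH states that $V^\star\le\widehat V^t\le U$ for all $t$, with probability at least $1-2\delta$. On this event $\widehat V^t=V^\star$.

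Consider a node in a layer $h\le H-2$. With the bonus and empirical model specified in the appendix of RH, an untried action has $\widehat Q\ge3v/2$. An action tried $N\ge1$ times has
$$\widehat Q=v+v\min\{1,c_2L/N\},$$
where $c_2=14/3$ and $L=O(\log T)$ for fixed $A,H,\delta$. An action with $N>2c_2L$ is therefore chosen only if no action has a smaller count. So the counts at a node differ by at most $2c_2L+1$.

It follows that each node of layer $H-1$ receives at least $T/A^{H-2}-2(2c_2L+1)$ visits. This is at least $n$ for large $T$. Applying (8) at each of these nodes, the expected regret averaged over the labels is at least
$$A^{H-2}\cdot\frac\gamma8(1-2\delta)n\ge c\sqrt{A^{H-1}T}.$$
Some choice of labels attains this bound. ∎
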